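# Functional Polynomial Regression with at Most One Measurement per Curve: Generic Identification for Finitely Many Gaussian Scores

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study regression models in which a scalar response is a polynomial of order $p\ge3$ in $K$ principal component scores of a Gaussian process, plus an independent error. Two identification theorems are proved, for every such $p$, every finite $K$ and all coefficient vectors outside a proper algebraic set. If the error is normal with unknown variance, the distribution of the response alone determines the polynomial up to a rotation of the standardized scores, among polynomials in at most $K$ scores. If one noisy measurement of each curve is also recorded, both errors may have arbitrary unknown centred distributions. The data then determine the $K$ eigenvalues, their eigenspaces and all regression parameter functions, among models of order at most $p$ with at most $K$ components. Moment estimators converge at the root-$n$ rate in the first design. In the second they inherit, on bounded parameter sets, the rate of one-dimensional smoothing. The proofs recover the complex critical values and critical points of the regression polynomial from a divergent moment series.

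*Some key words:* Critical value; Cross-sectional data; Functional data analysis; Identifiability; Polynomial regression; Principal component; Statistical matching.

## 1. INTRODUCTION

Yao & Müller (2010) introduced functional polynomial regression and showed that it amounts to polynomial regression on principal component scores. They fit the quadratic model to sparse longitudinal data by smoothing products of two measurements from the same subject. The corresponding construction for order $p$ uses $p$ measurements per subject. This raises the question of how much of each curve must be seen before a higher-order relationship can be learned.

Later theory also relies on repeated measurements. Holzleitner & Pereverzyev (2023) analyse polynomial models of any order for fully observed curves. Yan & Yao (2026) obtain minimax rates for the linear model by pooling within-subject pairs. With one measurement per curve and no response, even a rank-one Gaussian covariance is not identified (Belhakem, 2026, Proposition 5.2). A linear response does not remove this difficulty in general, as is familiar from normal models for variables that are never observed together (Rubin, 1974).

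Departures from linearity or normality are known to help in related problems, such as regression with one mismeasured covariate (Geary, 1942; Schennach & Hu, 2013). For statistical matching without normality, see Ahfock et al. (2019). In our problem the latent predictor has several dimensions, its eigenfunctions are unknown, and all interactions are present.

We show that, for almost every polynomial of order $p\ge3$ in finitely many Gaussian scores, one measurement per curve is enough among models of the same size. When the response error is normal, the regression surface is determined up to rotation without any measurement of the curves.

The latter statement concerns an old question: does the law of a polynomial in independent standard normal variables determine the polynomial up to rotation? For quadratic forms this is classical. Grünbaum (1975) took up the question for forms of higher degree, studying cubics. Chen et al. (2023) treat polynomial maps with many output coordinates. Assaad (2026) recovers polynomials from correlated Gaussian moments and draws on the same algebraic literature as we do. Here only the ordinary moments of one scalar response are available. To our knowledge, generic identification from this information has not previously been proved for general $K$ and $p$. Some exceptional set is unavoidable, as §5 shows.

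Several ideas are borrowed. Reduction of integrals modulo the partial derivatives of a polynomial goes back to Griffiths (1969) and Brieskorn (1970). Proving generic injectivity by differentiating a hypothetical family of coincidences is the strategy of generic Torelli theorems (Donagi, 1983). The passage to finitely many moments follows Belkin & Sinha (2010), and the recovery of a subspace from an inverse regression follows Li (1991).

## 2. FUNCTIONAL POLYNOMIAL REGRESSION AND MINIMAL DESIGNS

### 2·1. *The truncated polynomial model*

Let $\mathcal T$ be a compact interval, or a finite set with integrals read as sums. The predictor $X$ is a Gaussian process on $\mathcal T$ with continuous mean $\mu$ and covariance $G$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. With $X^c=X-\mu$, the model of order $p$ is

$$
Y=m(X)+e,\qquad m(X)=\alpha+\sum_{j=1}^p\int_{\mathcal T^j}\gamma_j(t_1,\ldots,t_j)\prod_{i=1}^jX^c(t_i)\,dt_1\cdots dt_j, \tag{1}
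$$

where the $\gamma_j$ are symmetric and $e$ is centred and independent of $X$.

We suppose that only the first $K$ scores enter (1), as in the models that are fitted in practice. The process itself may have infinite rank. Put $Z_k=\lambda_k^{-1/2}\int X^c\phi_k$, so that $Z=(Z_1,\ldots,Z_K)^T$ is standard normal. Then

$$
Y=f(Z)+e,\qquad f\in\mathcal P_p, \tag{2}
$$

where $\mathcal P_p$ is the space of real polynomials of degree at most $p$ in $K$ variables, normed by $\|f\|^2=Ef(Z)^2$. Write

$$
\psi(t)=\{\lambda_k^{1/2}\phi_k(t)\}_{k\le K},\qquad G_K(s,t)=\psi(s)^T\psi(t).
$$

The regression functional is then

$$
m(x)=f\Big\{\Big(\int\psi\psi^T\Big)^{-1}\int\psi\,(x-\mu)\Big\}. \tag{3}
$$

A property holds for *generic* $f$ if it holds outside the zero set of some nonzero polynomial in the coefficients of $f$. It then holds on an open dense set of full Lebesgue measure.

### 2·2. *Two designs and their representations*

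In the *response-only design* we observe independent copies of $Y$. Their moments are the derivatives at zero of the formal series

$$
\exp(\tau^2u^2/2)\sum_{k\ge0}\frac{u^k}{k!}Ef(Z)^k, \tag{4}
$$

when $e\sim N(0,\tau^2)$. This series diverges when $f$ has degree at least three, and we use it only formally.

In the *single-measurement design* we observe independent copies of $(T,U,Y)$, where

$$
U=X(T)+\varepsilon=\mu(T)+\psi(T)^TZ+X_{>K}(T)+\varepsilon .
$$

The remainder $X_{>K}$ is independent of $Z$. For $j,k\ge1$, let $\kappa_{jk}(t)=\kappa_{jk}(t;f,\psi)$ be the joint cumulant of $j$ copies of $\psi(t)^TZ$ and $k$ copies of $f(Z)$.

These functions are observable whatever the error distributions. Indeed, let $\varphi_t(v,u)$ be the characteristic function of $(U,Y)$ given $T=t$. Near the origin, the contributions of $\mu$, $X_{>K}$, $\varepsilon$ and $e$ cancel from

$$
\log\frac{\varphi_t(v,u)}{\varphi_t(v,0)\varphi_t(0,u)} . \tag{5}
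$$

This function is smooth, with Taylor series $\sum_{j,k\ge1}\kappa_{jk}(t)(iv)^j(iu)^k/(j!\,k!)$.

## 3. INFERENCE FROM AT MOST ONE MEASUREMENT

### 3·1. *Estimation*

Fix an integer $N$. In the response-only design, let $(\hat f,\hat\tau^2)$ minimize, over $\mathcal P_p\times[0,\infty)$, the Euclidean distance between the first $N$ model moments and the corresponding sample moments of $Y_1,\ldots,Y_n$.

In the single-measurement design, smooth the products $U_i^jY_i^k$ against $T_i$ and convert moments to cumulants. This gives estimates $\hat\mu$ and $\hat\kappa_{jk}$. Let $(\hat f,\hat\psi)$ minimize, to within $n^{-1}$,

$$
|\bar Y-Ef(Z)|+\max_{1\le j,k\le N}\ \sup_{t}|\hat\kappa_{jk}(t)-\kappa_{jk}(t;f,\psi)| \tag{6}
$$

over $f\in\mathcal P_p$ with $\|f\|\le B$ and continuous $\psi:\mathcal T\to\mathbb R^K$ with $\sup|\psi|\le B$. Put $\hat G_K(s,t)=\hat\psi(s)^T\hat\psi(t)$.

### 3·2. *Prediction*

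Substituting $\hat f$, $\hat\psi$ and $\hat\mu$ in (3), with a generalized inverse if needed, gives a functional $\hat m$. Its expansion in $x-\hat\mu$ defines $\hat\alpha$ and $\hat\gamma_1,\ldots,\hat\gamma_p$. For a new, fully observed trajectory $X^*$, the prediction is $\hat m(X^*)$.

## 4. THEORETICAL PROPERTIES

Throughout, $K\ge1$ and $p\ge3$ are fixed. Assumptions (A1)–(A4) are listed in the Appendix.

**THEOREM 1.** *The following holds for generic $f\in\mathcal P_p$. Let $\tilde f$ be a real polynomial of any degree in at most $K$ variables. Let $e$ and $\tilde e$ be centred normal variables, possibly degenerate, that are independent of the standard normal vector $Z$. If $f(Z)+e$ and $\tilde f(Z)+\tilde e$ have the same distribution, then $\operatorname{var}(e)=\operatorname{var}(\tilde e)$ and $\tilde f(z)=f(Oz)$ for an orthogonal matrix $O$.*

We include in the exceptional set all polynomials that depend on fewer than $K$ linear combinations. Among generic models with $p\ge3$, neither $K$ nor $p$ then has to be known. If two such models give the same law, apply the theorem to the one with more components.

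One measurement per curve ties the polynomial to the time axis. It also makes normality of the error unnecessary.

**THEOREM 2.** *Assume the truncated Gaussian model (A1) and the single-measurement design (A3), with independent centred errors of arbitrary unknown distributions. For every covariance $G$ and for generic $f\in\mathcal P_p$, the distribution of $(T,U,Y)$ determines*

$$
\mu,\quad G_K,\quad \alpha,\quad \gamma_1,\ldots,\gamma_p
$$

*among all such models of order at most $p$ with at most $K$ components. The exceptional set of $f$ may depend on $G_K$.*

No condition beyond continuity is placed on the eigenfunctions. If $X$ has rank $K$, its entire distribution is identified.

**THEOREM 3.** *There is an $N_0(K,p)$ such that the following hold for fixed $N\ge N_0$ and generic $f$, as $n\to\infty$.*

*(i) In the response-only design, under (A1) and the normal error assumption (A2),*

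$$
\min_{O^TO=I}\|\hat f\circ O-f\|+|\hat\tau^2-\tau^2|=O_p(n^{-1/2}).
$$

*(ii) In the single-measurement design, assume (A1), (A3) and (A4), so that the parameters are bounded by $B$ and the one-dimensional smoothers converge uniformly at rate $\delta_n$. Then*

$$
\sup|\hat G_K-G_K|+|\hat\alpha-\alpha|+\sum_{j=1}^p\sup|\hat\gamma_j-\gamma_j|+|\hat m(X^*)-m(X^*)|=O_p(\delta_n).
$$

Suppose that $\mu$, $G(t,t)$ and $\phi_1,\ldots,\phi_K$ are Hölder smooth of order $s$, that $T$ has a positive continuous density, and that the errors have all moments. Local polynomial smoothing then gives the usual rate $\delta_n=(\log n/n)^{s/(2s+1)}$ (Stone, 1982; Masry, 1996). The kernel $\gamma_p$, a function of $p$ time points, is thus estimated at a one-dimensional rate, although no subject is seen twice.

## 5. EXAMPLES AND LIMITATIONS

Take $\mathcal T=\{1,\ldots,K\}$ and let $X$ be normal with any nonsingular covariance matrix. The single-measurement design consists of $K$ separate files, each containing the response and one noisy covariate. For a generic regression polynomial of order $p\ge3$, Theorem 2 identifies all correlations and all interaction coefficients. If the errors have all moments, Theorem 3(ii) applies with $\delta_n=n^{-1/2}$.

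Genericity cannot be dropped from either identification theorem. The cubics

$$
(Z_1^2+Z_2^2)Z_3,\qquad (Z_1^2-Z_2^2)Z_3+2Z_1Z_2Z_4
$$

are both $N\{0,(Z_1^2+Z_2^2)^2\}$ given $(Z_1,Z_2)$. They are not rotations of each other, since only the second has four linearly independent partial derivatives. In Theorem 2, if $X$ has rank one and $f$ is even, the eigenfunctions $\phi_1$ and $|\phi_1|$ give the same observations.

The theorems say nothing about prescribed subfamilies of measure zero, such as homogeneous forms. They do not cover regressions on infinitely many scores, nor exclude nongeneric competitors with more than $K$ components. The rates hold at fixed parameter values, and $N_0$ is not explicit. We have not studied finite-sample performance.

## APPENDIX

### A1. *Technical assumptions and notation*

(A1) The process $X$ is Gaussian with continuous mean and covariance, $\lambda_K>0$, and (2) holds with $e$ centred and independent of $X$.

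(A2) The error $e$ is $N(0,\tau^2)$ with unknown $\tau^2\ge0$.

(A3) The variables $X,T,\varepsilon,e$ are independent, $E\varepsilon=0$, and $T$ has support $\mathcal T$.

(A4) We have $Ee^2<\infty$, $\|f\|\le B$ and $\sup|\psi|\le B$. For some $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, the uniform errors of $\hat\mu$ and $\hat\kappa_{jk}$, $j,k\le N$, are $O_p(\delta_n)$.

We use the following standard facts; for the semialgebraic ones see van den Dries (1998).

- A set defined by real polynomial conditions and quantifiers is semialgebraic. It either contains an open set or lies in a proper algebraic set.
- Semialgebraic maps do not increase dimension.
- A semialgebraic family of nonempty sets indexed by an open set has a selection that is $C^1$ on an open dense subset.
- By Chevalley's theorem, a property defined by complex polynomial conditions and quantifiers is generic if it holds on a nonempty Euclidean open set.

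Put $M=(p-1)^K$. Call $f\in\mathcal P_p$ *regular* if it has $M$ distinct complex critical values and the partial derivatives of its homogeneous part of degree $p$ have no common zero in $\mathbb C^K\setminus\{0\}$. Regularity is generic. Indeed, for suitable $a_l$ the polynomial $\sum_la_l(x_l^p/p-x_l)$ is regular with nondegenerate critical points, and this persists under small complex perturbations. Write $\mathcal C\subset\mathbb C^K$ for the critical set of $f$ and $H$ for its Hessian.

Let $V\in\mathcal P_2$ have positive definite quadratic part. For a complex polynomial $r$, define the formal series

$$
\langle r\rangle=\sum_{k\ge0}\frac{u^k}{k!}\int_{\mathbb R^K}r\,f^k\,e^{-V}dx,\qquad S=\langle1\rangle .
$$

The $k$th derivative of $S$ is $S^{(k)}=\langle f^k\rangle$. Identities between such series are read in the field of formal Laurent series, which contains the rational functions $\mathbb C(u)$. For a vector $q$ of polynomials, integration by parts gives

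$$
u\langle q\cdot\nabla f\rangle=\langle Dq\rangle,\qquad Dq=q\cdot\nabla V-\operatorname{div}q . \tag{7}
$$

Call $(f,V)$ *good* if $f$ is regular and $S,\ldots,S^{(M-1)}$ are linearly independent over $\mathbb C(u)$. The standard normal density is $e^{-V_0}$. Objects attached to a second pair $(\tilde f,\tilde V)$ carry a tilde, and its series are written $\langle r\rangle_\sim$.

### A2. *Auxiliary results and proofs*

**LEMMA 1.** *Let $f$ be regular. Then $\mathcal C$ has $M$ points and $H$ is nonsingular on $\mathcal C$. There is a space $\mathcal R\supset\mathcal P_{p-2}$ of complex polynomials, mapped bijectively onto $\mathbb C^{\mathcal C}$ by restriction, such that every polynomial can be written as*

$$
r=r_0+q\cdot\nabla f,\qquad r_0\in\mathcal R,\quad \deg q\le\deg r-p+1. \tag{8}
$$

*If $r$ vanishes on $\mathcal C$, then $r_0=0$. The map $q\mapsto q\cdot\nabla f$ is injective on affine vector fields.*

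**LEMMA 2.** *Let $f$ be regular and let the polynomial $h$ take distinct values on $\mathcal C$. For every polynomial $r$ there are rational functions $\rho_k$, finite at infinity, such that*

$$
\langle r\rangle=\sum_{k<M}\rho_k(u)\langle h^k\rangle,\qquad r=\sum_{k<M}\rho_k(\infty)h^k\ \text{ on }\mathcal C. \tag{9}
$$

*If $(f,V)$ is good, the following also hold.*

*(a) The series $\langle h^k\rangle$, $k<M$, are linearly independent over $\mathbb C(u)$, so the $\rho_k$ are unique.*

*(b) The map $r\mapsto\langle r\rangle$ is injective on $\mathcal P_2$.*

*(c) Suppose that $\tilde f\in\mathcal P_p$ is regular and $\tilde S=e^{du^2}S$. Then $d=0$, the pair $(\tilde f,\tilde V)$ is good, and $f$ and $\tilde f$ have the same critical values. Moreover, $\langle r\rangle=\langle\tilde r\rangle_\sim$ implies $r(c)=\tilde r(\tilde c)$ whenever $c$ and $\tilde c$ are critical points with $f(c)=\tilde f(\tilde c)$.*

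**LEMMA 3.** *For every $V$, the pair $(f,V)$ is good for almost every $f\in\mathcal P_p$.*

For the last lemma, let $\Theta$ consist of the pairs $\theta=(\Sigma,f)$ with $\Sigma$ positive definite, $f\in\mathcal P_p$ and $f(0)=0$. Let $W\sim N(0,\Sigma)$, and let $v_k\in\mathbb R^K$ be the joint cumulant of $W$ with $k$ copies of $f(W)$. The polynomial map $\mathcal K_N(\theta)$ lists $v_1,\ldots,v_N$ and the joint cumulants of $j$ copies of $W_1$ with $k$ copies of $f(W)$, $1\le j,k\le N$.

**LEMMA 4.** *Let $N$ be sufficiently large in terms of $K$ and $p$. For every $\Sigma$ and generic $f$, the vectors $v_1,\ldots,v_N$ span $\mathbb R^K$, the differential of $\mathcal K_N$ at $\theta$ is injective, and no other point of $\Theta$ has the same image.*

*Proof of Lemma 1.* The leading forms of $\partial_1f,\ldots,\partial_Kf$ are a homogeneous system of parameters. The polynomial ring is therefore free over the algebra that they generate, with a homogeneous basis (Stanley, 1979, §3). Comparison of Hilbert series shows that the basis has $M$ elements. Let $\mathcal R$ be its span. By induction on the degree, every polynomial has a unique expansion

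$$
r=\sum_\nu r_\nu(\nabla f)^\nu,\qquad r_\nu\in\mathcal R,\quad\deg r_\nu+(p-1)|\nu|\le\deg r .
$$

This gives (8) and $\mathcal P_{p-2}\subset\mathcal R$. Since $p\ge3$, uniqueness gives injectivity on affine fields.

By (8) and interpolation, $\mathcal R$ realizes arbitrary values on any finite subset of $\mathcal C$. Thus $|\mathcal C|\le M$. Regularity gives equality, so restriction is bijective, and $r_0=0$ when $r$ vanishes on $\mathcal C$. For such $r$,

$$
\nabla r(c)=H(c)q(c),\qquad c\in\mathcal C. \tag{10}
$$

A polynomial vanishing on a finite set can have any gradient at one of its points, so $H(c)$ is nonsingular. □

*Proof of Lemma 2.* By (7) and (8), $\langle r\rangle=\langle r_0\rangle+u^{-1}\langle Dq\rangle$, and $\deg Dq\le\deg r-p+2<\deg r$. Let $b_1,\ldots,b_M$ be a basis of $\mathcal R$. Induction gives

$$
\langle r\rangle=\sum_ic_i(1/u)\langle b_i\rangle,\qquad\sum_ic_i(0)b_i=r_0,
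$$

with polynomials $c_i$. Apply this to $1,h,\ldots,h^{M-1}$. The resulting matrix of coefficients is invertible at $1/u=0$, because these powers restrict to a basis of $\mathbb C^{\mathcal C}$. Inverting it proves (9).

For a good pair, the series $\langle r\rangle$ span a space of dimension at least $M$ over $\mathbb C(u)$. Hence (9) implies (a). In particular, taking $h=f$, we see that $\langle r\rangle=0$ forces $r$ to vanish on $\mathcal C$.

For (b), let $r\in\mathcal P_2$ with $\langle r\rangle=0$. By Lemma 1, $r=a\cdot\nabla f$ for a constant vector $a$. By (7), $\langle a\cdot\nabla V\rangle=0$. The affine function $a\cdot\nabla V$ therefore vanishes on $\mathcal C$, and hence identically. Thus $a=0$.

For (c), apply (9) to the $M$th powers of $f$ and $\tilde f$, obtaining

$$
S^{(M)}=\sum_{k<M}\rho_kS^{(k)},\qquad\tilde S^{(M)}=\sum_{k<M}\tilde\rho_k\tilde S^{(k)} .
$$

Substitute $\tilde S=e^{du^2}S$ in the second equation and use the first. The coefficient of $S^{(M-1)}$ gives $\rho_{M-1}+2Mdu=\tilde\rho_{M-1}$. Both rational functions are finite at infinity, so $d=0$.

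Now $\tilde S=S$, and the second pair is good. The critical values of each polynomial are the roots of $y^M-\sum_k\rho_k(\infty)y^k$. The final assertion follows from uniqueness in (9), with $h=f$ and $h=\tilde f$. □

*Proof of Lemma 3.* An affine change of variables reduces the claim to $V=V_0$. Fix $d$. A nontrivial relation $\sum_{k<M}a_k(u)S^{(k)}=0$ with $\deg a_k\le d$ solves a homogeneous linear system in finitely many unknowns, whose entries are polynomials in the coefficients of $f$. Such a relation exists exactly when all maximal minors vanish. If this occurs on a set of positive measure, the minors vanish identically. There are then polynomials $a_k(f,u)$, not all zero, with

$$
\sum_{k<M}a_k(f,u)S_f^{(k)}(u)=0\quad\text{for all }f. \tag{11}
$$

It suffices to rule out (11).

Put $f_\eta(x)=\eta^{-2}f(\eta x)$, and define $\Lambda_\eta(r)=\langle r(\eta\,\cdot)\rangle/\langle1\rangle$, with both series formed from $f_\eta$. Identity (7) becomes

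$$
\Lambda_\eta(x_lr)=u\Lambda_\eta(r\,\partial_lf)+\eta^2\Lambda_\eta(\partial_lr),\qquad\Lambda_\eta(1)=1 .
$$

Induction on the power of $u$, and then on the degree of $r$, shows that this recursion determines every coefficient of $\Lambda_\eta(r)$ as a polynomial in $\eta^2$. At $\eta=0$ it is solved by $r\mapsto r\{z(u)\}$, where $z(u)$ is the analytic solution of $z=u\nabla f(z)$ with $z(0)=0$.

Applying (11) to $f_\eta$ gives $\sum_ka_k(f_\eta,u)\eta^{-2k}\Lambda_\eta(f^k)=0$. The multipliers $a_k(f_\eta,u)\eta^{-2k}$ are Laurent polynomials in $\eta$, not all zero. Extracting the lowest power of $\eta$ yields polynomials $a_k^*(f,u)$, not all zero, such that

$$
\Phi(f,u,x)=\sum_{k<M}a_k^*(f,u)f(x)^k
$$

vanishes at $x=z(u)$. Each coefficient of this identity is polynomial in $f$, so it also holds for complex $f$.

Consider the complex variety

$$
\mathcal V=\{(f,u,x):u\ne0,\ \nabla f(x)=x/u\}.
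$$

Its equations express the linear coefficients of $f$ in terms of $u$, $x$ and the other coefficients. Hence $\mathcal V$ is a connected complex manifold. By the implicit function theorem, the branch $x=z(u)$ contains a nonempty open subset of $\mathcal V$. Thus $\Phi$ vanishes on all of $\mathcal V$.

For regular $f$ and large $|u|$, the equation $\nabla f(x)=x/u$ has a solution near each of the $M$ critical points, and $f$ takes distinct values at these solutions. The polynomial $\sum_{k<M}a_k^*(f,u)y^k$ then has $M$ distinct roots. So every $a_k^*$ vanishes for regular $f$ and large $|u|$, and hence identically. This is a contradiction. □

*Proof of Lemma 4.* Let $e^{-V}$ be the $N(0,\Sigma)$ density. Call a regular $f$ *admissible* if

- $x_1$ takes distinct values on $\mathcal C$;
- $(H^{-1})_{11}\ne0$ on $\mathcal C$;
- every constant matrix $L$ for which $LH(x)$ is symmetric for all $x$ is a multiple of the identity.

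The first two conditions are open and can be arranged for any regular polynomial by a linear change of variables, so they are generic. The third is a rank condition on a linear system. It holds for $\sum_lx_l^p+(\sum_lx_l)^2$, where the first term forces $L$ to be diagonal and the second forces equal diagonal entries. Thus admissibility is generic.

By Hilbert's basis theorem, for large $N$ the equality $\mathcal K_N(\theta)=\mathcal K_N(\tilde\theta)$ implies equality of the corresponding cumulants of all orders. Suppose that it holds, that $\theta$ is good, and that $f$ and $\tilde f$ are admissible. We show that $\tilde\theta=\theta$.

Put $w=\tilde S/S$, $d=\tilde\Sigma_{11}-\Sigma_{11}$ and $\mathcal N=\exp(d\,\partial_1^2/2)$. Exponentiating the cumulant series gives

$$
\langle x_l\rangle_\sim=w\langle x_l\rangle,\qquad\langle r(x_1)\rangle_\sim=w\langle(\mathcal Nr)(x_1)\rangle \tag{12}
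$$

for every $l$ and every univariate polynomial $r$.

Let $\chi$ and $\tilde\chi$ be the monic polynomials of degree $M$ whose roots are the first coordinates of the two critical sets. If $\tilde\chi$ divides $r$, the coefficients in (9) for the second pair, with $h=x_1$, vanish at infinity. By (12) and Lemma 2(a), $\chi$ then divides $\mathcal Nr$. Hence $\mathcal N\tilde\chi=\chi$, and $\chi$ divides $\mathcal N(x_1\tilde\chi)=x_1\chi+d\chi'$. This forces $d=0$ and $\tilde\chi=\chi$.

Now $\langle x_1^k\rangle_\sim=w\langle x_1^k\rangle$ for all $k$. By uniqueness in (9), whenever $\langle\tilde r\rangle_\sim=w\langle r\rangle$, the restrictions of $r$ to $\mathcal C$ and of $\tilde r$ to $\tilde{\mathcal C}$ are the same polynomial in $x_1$. In particular, $x_l=R_l(x_1)$ on both critical sets, with the same $R_l$. Hence $\tilde{\mathcal C}=\mathcal C$.

Lemma 1 now gives $\nabla\tilde f=L\nabla f$ for a constant matrix $L$. By admissibility, $\tilde f=sf$ for some $s\ne0$.

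Let $r=q\cdot\nabla f$ be a linear combination of powers of $x_1$ and of $x_2,\ldots,x_K$. Equations (7) and (12) give $\langle\tilde Dq\rangle_\sim=w\langle sDq\rangle$. Thus, for $c\in\mathcal C$,

$$
q(c)\cdot\tilde\Sigma^{-1}c-\operatorname{div}q(c)=s\{q(c)\cdot\Sigma^{-1}c-\operatorname{div}q(c)\}. \tag{13}
$$

Write $\chi(x_1)=q^0\cdot\nabla f$ and take $r=\chi^2$, $q=\chi q^0$. Then $q(c)=0$, and (10) gives

$$
\operatorname{div}q(c)=\chi'(c_1)^2\{H(c)^{-1}\}_{11}\ne0 .
$$

Therefore $s=1$.

Next take $r=\chi(x_1)$ and $r=x_l-R_l(x_1)$, $l\ge2$. Their gradients at $c$ span $\mathbb C^K$, and by (10) so do the corresponding vectors $q(c)$. Equation (13) gives $(\tilde\Sigma^{-1}-\Sigma^{-1})c=0$ on $\mathcal C$. No nonzero linear form vanishes on $\mathcal C$, so $\tilde\Sigma=\Sigma$. This proves $\tilde\theta=\theta$.

It remains to treat inadmissible competitors. By Lemma 3, good admissible points have full measure in $\Theta$. If the maximal rank of $\mathcal K_N$ were less than $\dim\Theta$, the constant rank theorem and Fubini's theorem would put two such points in one fibre. Hence the differential is generically injective. The image of the inadmissible set has dimension less than $\dim\Theta$, so its preimage is a null set.

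At a good point, $a^Tv_k=0$ for all $k$ implies $\langle a\cdot x\rangle=0$, and so $a=0$ by Lemma 2(b). For large $N$, therefore, $v_1,\ldots,v_N$ span $\mathbb R^K$ at one point, and hence generically.

The set on which any conclusion fails is thus semialgebraic and null. It is invariant under $W\mapsto LW$ for invertible lower triangular $L$. These maps act transitively on $\Sigma$ and linearly on $f$, so the section of this set at every $\Sigma$ is null. □

*Proof of Theorem 1.* A polynomial of degree $d\ge1$ is bounded in absolute value by $C(1+|x|)^d$, and bounded below by $c|x|^d$ far out in some cone. Its Gaussian $L^k$ norm is therefore of exact order $k^{d/2}$. Hence $\tilde f$ has degree $p$ whenever $f$ does.

Let $\mathcal M_N(f,\tau^2)$ list the first $N$ moments defined by (4), allowing any real value of $\tau^2$. By Hilbert's basis theorem, for large $N$ equality of these moments implies equality of all moments. Let $\mathcal E$ be the set of $f$ for which $S_{\tilde f}=e^{du^2}S_f$ for some $\tilde f\in\mathcal P_p$ and real $d$, where either $d\ne0$ or $\tilde f$ is not a rotation of $f$. This set is semialgebraic. It suffices to show that it contains no open set.

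*Step 1: the rank of the moment map.* Let $(f,V_0)$ be good. A direction $(r,\delta)$ is annihilated by the differentials of all moments exactly when $\langle r\rangle=-\delta uS/2$. The coefficients in (9) are unique and finite at infinity, so $\delta=0$ and $r$ vanishes on $\mathcal C$. Thus $r=q\cdot\nabla f$ with $q$ affine.

By (7) and Lemma 2(b), $x\cdot q-\operatorname{div}q=0$, which means that $q(x)=Ax$ with $A$ antisymmetric. The kernel is therefore exactly the tangent space to the rotation orbit of $f$. For large $N$, the generic rank of $\mathcal M_N$ is

$$
\varrho=\dim\mathcal P_p+1-K(K-1)/2 .
$$

*Step 2: irregular competitors.* Take a nonzero polynomial that vanishes at all irregular $f$, and average its square over the orthogonal group. This gives a nonzero invariant polynomial $\Delta$ with the same property. The map $(\mathcal M_N,\Delta)$ is invariant, so it also has generic rank $\varrho$. The Zariski closure of its image is irreducible of dimension $\varrho$.

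Irregular polynomials map into the proper subvariety $\Delta=0$. Their moment vectors thus form a set of dimension less than $\varrho$. Consequently a generic $f$ has only regular competitors.

*Step 3: a family of coincidences.* Suppose that $\mathcal E$ contains an open set. On a smaller open set we can select a competitor $F(f)$ and a constant $d(f)$ in a $C^1$ manner, with $f$ and $F(f)$ regular. By Lemmas 2(c) and 3 and continuity, $d(f)=0$ throughout, and $F(f)$ has the same critical values as $f$. Fix $f$ in this set with $(f,V_0)$ good, and put $\tilde f=F(f)$. We shall show that $\tilde f$ is a rotation of $f$, contrary to its selection.

Near $\tilde f$, the critical values are smooth functions of the polynomial, with differential $r\mapsto r|_{\tilde{\mathcal C}}$. By Lemma 1, the kernel is $\{q\cdot\nabla\tilde f:q\text{ affine}\}$, which has dimension $K(K+1)$. Nearby polynomials with the same critical values therefore lie in a submanifold of this dimension. The map $A\mapsto\tilde f\circ A$ immerses a neighbourhood of the identity in the affine group into that submanifold, and so is a local diffeomorphism.

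For $V$ near $V_0$, write $e^{-V}dx$ as a constant $c_V$ times the law of $A_VZ$. Here $A_V$ is affine and analytic in $V$, and $A_{V_0}$ is the identity. Composition with $A_V$ preserves critical values. Hence $F(f\circ A_V)=\tilde f\circ\tilde A_V$, where $\tilde A_V$ is affine, is $C^1$ in $V$, and equals the identity at $V_0$.

Define $e^{-\tilde V}dx$ to be $c_V$ times the law of $\tilde A_VZ$. The map $V\mapsto\tilde V$ is $C^1$, fixes $V_0$, and satisfies

$$
\int f^ke^{-V}dx=\int\tilde f^ke^{-\tilde V}dx,\qquad k\ge0. \tag{14}
$$

*Step 4: the family is linear in linear directions.* Let $J_V:\mathcal P_2\to\mathcal P_2$ be the differential of $V\mapsto\tilde V$. Differentiating (14) gives

$$
\langle r\rangle=\langle J_Vr\rangle_\sim,\qquad r\in\mathcal P_2. \tag{15}
$$

The pair $(f,V)$ is good for almost every $V$. Indeed, the minors in the proof of Lemma 3 are analytic in $V$, and for each degree bound one of them is nonzero at $V_0$. For good $V$, Lemma 2(c) gives

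$$
(J_Vr)(\tilde c)=r(c) \tag{16}
$$

at corresponding critical points. These points do not depend on $V$. If $p\ge4$, then $\mathcal P_2\subset\tilde{\mathcal R}$, so (16) determines $J_Vr$ independently of $V$.

If $p=3$, we first show that $J_V\mathcal P_1\subset\mathcal P_1$. By (15) and Lemma 2(b), $J_V1=1$. By (16), the quadratic $J_V\partial_lf$ vanishes on $\tilde{\mathcal C}$, so it equals $a\cdot\nabla\tilde f$ for a constant real vector $a$. Equations (7) and (15) give

$$
\langle J_V\partial_lV\rangle_\sim=\langle\partial_lV\rangle=u\langle\partial_lf\rangle=u\langle a\cdot\nabla\tilde f\rangle_\sim=\langle a\cdot\nabla\tilde V\rangle_\sim .
$$

By Lemma 2(b), $J_V\partial_lV=a\cdot\nabla\tilde V$, which is affine. The functions $1,\partial_1V,\ldots,\partial_KV$ span $\mathcal P_1$, so the inclusion follows. Since $\mathcal P_1\subset\tilde{\mathcal R}$, equation (16) determines $J_V$ on $\mathcal P_1$.

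In both cases, continuity shows that the restriction of $J_V$ to $\mathcal P_1$ is one fixed linear map $J$ for all $V$ near $V_0$.

*Step 5: conclusion.* Put $\ell_a(x)=a\cdot x$. For small $a$, integration along a segment shows that $V_0-\ell_a$ is mapped to $V_0-J\ell_a$. Equation (14) becomes

$$
E\{f(Z)^ke^{a\cdot Z}\}=E\{\tilde f(Z)^ke^{(J\ell_a)(Z)}\}.
$$

The case $k=0$ shows that $(J\ell_a)(Z)\sim N(0,|a|^2)$. By the moment growth noted at the start of the proof, $J\ell_a$ is linear. Hence $J\ell_a=\ell_{Oa}$ with $O$ orthogonal.

The case $k=1$ now gives $Ef(Z+a)=E(\tilde f\circ O)(Z+a)$ for small $a$, and so for all $a$. Gaussian convolution preserves the leading form of a polynomial and is therefore injective. Thus $f=\tilde f\circ O$, which is the required contradiction. □

*Proof of Theorem 2.* By (5) and continuity, the observed law determines $\kappa_{jk}(t)$ for every $t$. It also determines $\mu$ and $EY$.

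The components of $\psi$ are linearly independent. Choose $t_1,\ldots,t_K$ so that the matrix $\Psi$ with rows $\psi(t_l)^T$ is invertible, and put

$$
W=\Psi Z,\qquad\Sigma=\Psi\Psi^T,\qquad g=f\circ\Psi^{-1}-f(0),\qquad a(t)=\Psi^{-T}\psi(t).
$$

For generic $f$, Lemma 4 applies to $\theta=(\Sigma,g)$. The entries of $\mathcal K_N(\theta)$ are the observable numbers $\kappa_{1k}(t_l)$ and $\kappa_{jk}(t_1)$.

Consider a competitor, padded with zero components if necessary, and form $\tilde\Psi$ at the same times. The vectors $v_k$ lie in its range and span $\mathbb R^K$, so $\tilde\Psi$ is invertible. The competitor therefore defines a point $\tilde\theta\in\Theta$, and Lemma 4 gives $\tilde\theta=\theta$. The equations

$$
\kappa_{1k}(t)=a(t)^Tv_k,\qquad k\le N, \tag{17}
$$

then determine $a(t)$. Finally,

$$
G_K(s,t)=a(s)^T\Sigma a(t),\qquad m(x)=EY-Eg(W)+g\Big\{\Big(\int aa^T\Big)^{-1}\int a\,(x-\mu)\Big\}. \tag{18}
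$$

The functional $m$ and the mean $\mu$ determine $\alpha$ and the symmetric kernels $\gamma_j$. □

*Proof of Theorem 3.* For (i), the second moment $\|f\|^2+\tau^2$ makes the sublevel sets of the criterion compact. The fitted moments differ from the true ones by $O_p(n^{-1/2})$. The proof of Theorem 1 shows that the first $N$ moments determine $\tau^2$ and the orbit of $f$, so the estimator is consistent up to rotation.

Choose $O$ to minimize $\|\hat f\circ O-f\|$. This difference is orthogonal to the tangent space of the orbit at $f$. By Step 1, for generic $f$ the differential of $\mathcal M_N$ is injective on such directions together with the $\tau^2$ direction. A Taylor expansion proves (i).

For (ii), the true parameter is feasible in (6). The fitted mean and cumulant functions are therefore uniformly within $O_p(\delta_n)$ of the true ones. Form $\hat\Psi$ at the times used in the proof of Theorem 2.

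The pair $(\hat f,\hat\Psi)$ lies in a compact set. By the proof of Theorem 2, any point of this set that reproduces $\mathcal K_N(\theta)$ has an invertible matrix and yields $\theta$. Hence $\hat\Psi$ is invertible with probability tending to one, and $\hat\theta\to\theta$ in probability.

The injective differential in Lemma 4 gives $\hat\theta-\theta=O_p(\delta_n)$. Since $v_1,\ldots,v_N$ span $\mathbb R^K$, equation (17) gives $\sup_t|\hat a(t)-a(t)|=O_p(\delta_n)$. The matrix $\int aa^T$ is nonsingular, so substitution in (18) gives all the stated bounds. □
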